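# Fast Genetic Algorithms with Recursive Crossover: Fixed-Parameter Local Search on Bounded-Degree Landscapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed mutation speeds up the search for a particular $m$-bit flip by a factor of $m^{\Theta(m)}$, but for constant $m$ this search still takes $\Theta(n^m)$ fitness evaluations. We show that $m$ can be removed from the exponent of $n$ for all functions in which each variable interacts with a bounded number $\Delta$ of others.

We replace the selection step of the fast $(1+1)$ EA by a recursive crossover between parent and offspring. The resulting algorithm uses only fitness comparisons and Hamming distances, builds no linkage model, and spends an expected constant number of evaluations per iteration. For every $\varepsilon>0$ there are parameter values and a (large) constant $C$, depending only on $\varepsilon$, with the following property. Whenever a better point exists within distance $m$, one iteration improves the fitness with probability at least $(C\Delta)^{-m}n^{-1-\varepsilon}$. Interaction is defined through the fitness order alone, so the function need not be additive.

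The same algorithm optimizes jump functions with gap $m$, and all functions separable into unknown blocks of size at most $m$, in $C^m n^{1+\varepsilon}$ expected evaluations. On the latter class, for constant $m$, unbiased mutation with parent–offspring comparisons needs $\Omega(n^{m-1})$ evaluations. We also obtain approximation schemes using $O(n^{1+\varepsilon})$ evaluations for matching and planar vertex cover in graphs of bounded degree, and a polynomial-time $(\frac{k+1}{3}+\delta)$-approximation for $k$-set packing with bounded occurrences.

## 1 Introduction

An elitist evolutionary algorithm in a local optimum has to change several bits at once. Doerr, Le, Makhmara, and Nguyen [DLMN17] asked how to do this well when the required number $m$ of bits is unknown. Their *fast* $(1+1)$ EA draws its mutation rate from a power law. It finds a given $m$-bit flip in time $O(m^{\beta}\binom nm)$, within a $\mathrm{poly}(m)$ factor of the best fixed rate. The factor $\binom nm$ remains, and it also dominates their bound for the matching problem. It is a discrete form of the usual objection to heavy tails: in high dimension, a long step almost never points in a useful direction [HGAK06].

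In this work, we argue that long steps are more useful than this suggests. A mutation with constant rate *contains* a given $m$-bit flip with probability $2^{-O(m)}$, whatever the value of $n$. The vertex cover example of [DLMN17] exploits this in a situation where the additional flips do no harm. Usually they do harm, and the offspring is discarded. The question is whether the few good flips can be separated from linearly many bad ones, although the good flips pay off only together and nothing is known about which bits belong together.

We show that crossover and selection can do this. Our operator, which we call *sifting*, improves a point $x$ using a second point $y$. It creates a crossover offspring $z$, recursively improves $z$ using $x$, and then recursively improves $x$ using $z$. Selection happens only when two points are so close that all their crossover offspring can be tried. The effort spent on one mutation offspring is itself heavy-tailed and has constant expectation. We call the resulting algorithm the *sifting GA*.

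Our main result (Theorem 6) concerns functions with an interaction graph of maximum degree $\Delta$. If the current point has a better point within distance $m$, then an iteration improves the fitness with probability at least
$$(C\Delta)^{-m}\,n^{-c}.$$
The constants $C$ and $c$ depend only on the three parameters of the algorithm, which knows neither $m$, nor $\Delta$, nor the graph. Every parameter setting gives a finite $c$, including the one with uniform crossover. For every $\varepsilon>0$, a suitable setting gives $c=1+\varepsilon$. For bounded $\Delta$, neighborhoods of any constant radius are thus searched in almost linear time, and neighborhoods of logarithmic radius in polynomial time.

For functions that are separable into unknown blocks of size at most $m$, the expected optimization time is at most $C^m n^c$ (Theorem 7). This covers concatenated traps with shuffled positions and arbitrary positive weights. It also covers all strictly monotone functions, on which heavy-tailed mutation with ordinary selection can need exponential time [Len20]. The same bound holds for jump functions, although their variables all interact (Theorem 8).

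No control of the mutation rate achieves this. Any algorithm that uses unbiased mutation and compares offspring only with their parents needs $\Omega(n^{m-1})$ evaluations on some separable function with constant block size $m$. For $m=\lceil\log n\rceil$ it needs $n^{\Omega(\log n)}$ evaluations (Theorem 1).

The gains carry over to combinatorial problems of bounded degree (Corollary 10). For a $(1-\delta)$-approximate matching, the bound $n^{\Theta(1/\delta)}$ of [GW03, DLMN17] becomes $\Delta^{O(1/\delta)}n^{c}$. We obtain similar approximation schemes on planar graphs. Using neighborhoods of logarithmic radius, the sifting GA also attains the ratio of Cygan's set packing algorithm [Cyg13] in polynomial time when each element lies in a bounded number of sets.

These results are asymptotic. The constants in our proofs are large, and we make no claim about practical problem sizes.

## 2 Related Work

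### 2.1 Leaving Local Optima

Stagnation detection [RW22, DR23] removes the $\mathrm{poly}(m)$ overhead of heavy-tailed mutation on jump functions, but not the factor $\binom nm$. The $(1+(\lambda,\lambda))$ GA [DDE15] roughly halves the exponent [ADK22], also with heavy-tailed parameters [ABD24].

For jump functions, bounds of the type $2^{O(m)}\mathrm{poly}(n)$ are known for GAs with small crossover probability or diversity mechanisms [JW02, DFK+16]; see [OA26] for recent work. Some of these bounds are better than our Theorem 8. Their proofs use the plateau of local optima of jump functions and do not apply to general landscapes.

### 2.2 Linkage Learning and Gray-Box Optimization

Since the work of Thierens and Goldberg [TG93], the common view has been that uniform crossover scales badly on deceptive blocks, so that the blocks must be identified. The runtime analysis of GOMEA on concatenated traps [QG24] assumes that they are given.

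With *exact values of an additive function*, identification can be done efficiently. Streeter [Str04] optimizes additively separable functions in $O(2^m n\log n)$ evaluations, which is faster than our bound for this subclass. Overlapping terms of bounded order can also be learned [HW04]. Once the function is known, $m$-bit local search is fixed-parameter tractable for bounded degree [Sze11, CWS14], and partition crossover [TWC15] picks the better parent on each component of their difference. Sifting can be viewed as a randomized partition crossover for small components that never computes these components.

Less is known when only comparisons are available. Order-based linkage tests exist [MG99] and have been combined with partition crossover [PTFK22], but we know of no guarantee like Theorem 6 for them. Cohen-Addad et al. [CA+25] optimize linear objectives in $N$ Boolean features with $\tilde O(N^2)$ comparisons and possibly exponential computation. Our function classes need not have any such linear description of polynomial size.

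### 2.3 Origins of the Ingredients

Repairing a strong mutation by biased crossover with the parent is the idea of [DDE15]. Searching between two solutions is known as path relinking [GLM00]. Repeatedly thinning a long perturbation is the building-block filtering of the fast messy GA [GDKH93]. Heavy-tailed effort per iteration appears in [ABD24].

Isolating a connected set by a random subset is the random separation method [CCC06]. Our nested repetitions resemble the restart schedule of [LSZ93], and balancing repetitions against shrinking instances is familiar from [KS96]. What we add is the recursion in both directions and its analysis.

## 3 Preliminaries

We maximize $f:\{0,1\}^n\to\mathbb R$, where $n\ge2$, and measure time in fitness evaluations. We write $[i..j]$ for the integers from $i$ to $j$ and $|x|$ for the number of ones in $x$. For a set $S$ of positions, $x_S$ is the restriction of $x$ to $S$, and $x\oplus S$ is $x$ with the bits in $S$ flipped.

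Let $D(x,y)$ be the set of positions where $x$ and $y$ differ, and let $H(x,y)=|D(x,y)|$. The *cube* spanned by $x$ and $y$ is
$$[x,y]=\{x\oplus S: S\subseteq D(x,y)\}.$$
A point is an *$m$-local optimum* if no point within distance $m$ is strictly fitter.

We use the multiplicative drift theorem [DJW12]. Suppose a process $Y_t$ takes finitely many values in $\{0\}\cup[y_{\min},\infty)$, starts at $Y_0>0$, and decreases by at least $\nu Y_t$ per step in conditional expectation. Then it reaches $0$ in expected time at most $(1+\ln(Y_0/y_{\min}))/\nu$.

### 3.1 Fitness Landscapes

Let $G$ be a graph on $[1..n]$, and let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$. We call $G$ an *interaction graph* of $f$ if the following holds for every connected set $S$ and all $u,v$ that differ only inside $S$: the sign of $f(u)-f(v)$ does not change when a bit outside $S\cup N(S)$ is flipped in both points.

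We call $f$ *additive with graph $G$* if $f$ is a sum of terms and any two variables of the same term are adjacent in $G$. Then $G$ is an interaction graph of $f$ and of every strictly increasing transformation of $f$.

Given a partition of $[1..n]$ into *blocks*, we call $f$ *separable on a cube $Q$* if, for all $u,v\in Q$ differing only inside one block $B$, the sign of $f(u)-f(v)$ is determined by $u_B$ and $v_B$. For $Q=\{0,1\}^n$ we just say *separable*. Examples are all functions $g(f_1(x_{B_1}),\dots,f_r(x_{B_r}))$ with $g$ strictly increasing in each argument.

The two notions are linked as follows. If $G$ is an interaction graph of $f$, then $f$ is separable on $[x,y]$, with the components of $G[D(x,y)]$ as blocks and the remaining positions as singletons. Indeed, the bits adjacent to a component are constant on $[x,y]$.

For $m\in[2..n/2]$, the function $\mathrm{Jump}_{m,n}$ of [DJW02] has value $m+|x|$ if $|x|\le n-m$ or $|x|=n$, and value $n-|x|$ otherwise.

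### 3.2 Variation Operators

A mutation is *unbiased* if, given the number of flipped bits, the set of flipped bits is uniformly distributed.

For $\beta>1$, the operator $\mathtt{fmut}_\beta$ of [DLMN17] draws $\alpha\in[1..n/2]$ with probability proportional to $\alpha^{-\beta}$ and flips each bit independently with probability $\alpha/n$. For $u\ge1$, the interval $[u/2,u]$ contains at least $u/4$ integers. Hence, for all $\rho\in[1/n,1/2]$,
$$\Pr[\rho/2\le\alpha/n\le\rho]\ \ge\ \frac{(\rho n)^{1-\beta}}{4\zeta(\beta)}\ \ge\ \frac{n^{1-\beta}}{4\zeta(\beta)}.\tag{1}$$

The crossover $\mathtt{cross}_p(x,y)$ takes each bit independently from $y$ with probability $p$ and from $x$ otherwise. The case $p=1/2$ is uniform crossover.

## 4 Limits of Mutation Rate Control

We first show that better mutation rates alone cannot remove $m$ from the exponent. Call an algorithm *parent-comparing* if it satisfies two conditions:

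- Each search point is uniformly random or an unbiased mutation of an earlier point.
- Its only information about $f$ comes from comparing offspring with their own parents.

Parents and mutation strengths may be chosen adaptively in any way. This includes the fast $(1+1)$ EA, as well as $(1+1)$ EAs with success-based rates, stagnation detection, or restarts.

**Theorem 1.** *Let $m\in[2..n/2]$ and $\ell=\lfloor n/m\rfloor$. For every parent-comparing algorithm there is an additively separable function with blocks of size at most $m$ on which its expected optimization time is at least $\frac18\min\{\ell^{m-1},2^{\ell-1}\}$.*

*Proof.* Let $r=\ell-1$ and $B_i=[(i-1)m+1..im]$ for $i\in[1..r]$. Let $\varphi:\{0,1\}^m\to[0..2^{m-1}-1]$ number the pairs of complementary strings, giving the largest number to $\{0^m,1^m\}$. For $s\in\{0,1\}^r$ define
$$g(x)=\sum_{i=1}^r2^{(i-1)m}\varphi(x_{B_i})+\sum_{j>rm}2^{j-1}x_j,\qquad f_s(x)=g(x)+\frac{|\{i: x_{B_i}=(s_i,\dots,s_i)\}|}{r+1}.$$
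Each $f_s$ has a unique optimum, and these optima are distinct.

The functions $f_s$ and $g$ compare two points in the same way unless the points differ in exactly a nonempty union of blocks $B_i$. Call a mutation with such a difference *critical*. A mutation of $jm$ bits, $j\in[1..r]$, is critical with probability $\binom rj/\binom n{jm}$. This is at most $\ell^{1-m}$, because
$$\binom n{jm}\ge\binom\ell j^m\ge\binom rj\ell^{m-1}.$$

Choose $s$ uniformly at random, and run the algorithm on $f_s$ and on $g$ with the same random bits. The runs agree up to the first critical mutation, and the run on $g$ is independent of $s$. So the optimum of $f_s$ is among the first $T$ points with probability at most $T\ell^{1-m}+T2^{-r}$. This is at most $1/2$ for $T\le\frac14\min\{\ell^{m-1},2^r\}$. The claimed bound therefore holds on average over $s$, and hence for some $s$. ∎

## 5 Design and Analysis of the Sifting GA

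### 5.1 The Sifting Operator

The algorithm has three constant parameters: the exponent $\beta>1$, a crossover bias $p\in(0,1/2]$, and an integer $a\ge2$.

Let $x^\circ$ be the parent at the start of the current iteration. Of two points, the fitter one is *better*. If the fitness is equal, the one farther from $x^\circ$ is better. This extends the usual preference for the offspring. If several points are best, one of them is chosen uniformly at random.

```
Algorithm 1: sift(x, y, d)
1  if H(x,y) ≤ d then return a best point of [x,y]
2  if d = 0 then return x
3  z ← cross_p(x, y)
4  z ← sift(z, x, d−1)
5  x ← sift(x, z, d−1)
6  repeat a times: x ← sift(x, y, d−1)
7  return x
```

```
Algorithm 2: the sifting GA
1  sample x ∈ {0,1}^n uniformly at random and evaluate it
2  for t = 1, 2, 3, ... do
3      y ← fmut_β(x)
4      sample d ∈ {0,1,2,...} with Pr[d ≥ i] = (a+3)^(−i)
5      x ← sift(x, y, d)
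```

We call $d$ the *depth* of a call. A call is *exhaustive* if it returns in line 1. The calls in line 6 are *repetitions*.

Only exhaustive calls evaluate $f$. By induction, a call of depth $d$ uses at most $(a+2)^d$ evaluations and stores $O(d+1)$ points. The expected cost of an iteration is therefore at most
$$\sum_{d\ge0}\frac{a+2}{a+3}\Big(\frac{a+2}{a+3}\Big)^d=a+2.$$
This holds whatever the history, so it suffices to bound expected numbers of iterations.

The effort $a^d$ is heavy-tailed. With $\tau=\log_a(a+3)$, we have for all $X\ge1$
$$\Pr[a^d\ge X]\ \ge\ \frac{X^{-\tau}}{a+3}.\tag{2}$$

Two further properties hold for every $f$. First, the result of $\mathtt{sift}(x,y,d)$ lies in $[x,y]$ and arises from $x$ by a sequence of exhaustive calls, each starting from the result of the previous one. In particular, the fitness never decreases. Second, for each position $i$, with probability $\Omega(1/n)$ an iteration flips exactly bit $i$, has $d\ge1$, and so keeps the better of the two points. We call this a *one-bit step*.

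**Constants.** Fix an auxiliary constant $\sigma\in(0,1)$ and set
$$\theta=p(2-p),\qquad \kappa=1-\theta^{\sigma(1-\sigma)},\qquad q=\frac{\kappa p}{8a^3},\qquad \gamma=\frac{\ln(1/q)}{\sigma^2\ln(1/\theta)}.$$
Since $0<q<p<\theta<1$, we have $\gamma>1$. For the rest of the paper, fix any constant
$$c>\beta-1+\gamma\tau.\tag{3}$$
The letter $C$ denotes sufficiently large constants depending only on $\beta,p,a,\sigma,c$.

We have $\tau\to1$ as $a\to\infty$. For fixed $a$ and $\sigma$, we have $\gamma\to\sigma^{-2}$ as $p\to0$. Hence **for every $\varepsilon>0$ there are parameters for which $c=1+\varepsilon$ satisfies (3)**: take $\beta$ and $\sigma$ close to $1$, then $a$ large, then $p$ small.

### 5.2 Sifting a Separable Cube

In this subsection we fix the parent $x^\circ$, its mutation offspring $y^\circ$, and a partition into blocks such that $f$ is separable on $[x^\circ,y^\circ]$. For two points of this cube that differ only in a block $B$, which of them is better does not depend on the other blocks. So "better" defines a total preorder on the settings of each block.

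Call a pair $(x,y)$ in this cube *nested* if one of $D(x^\circ,x)$ and $D(x^\circ,y)$ contains the other. The pair $(x^\circ,y^\circ)$ is nested. If $(x,y)$ is nested and $u\in[x,y]$, then so are $(x,u)$ and $(u,y)$. Hence all pairs in the recursion are nested, and we consider only such pairs. For a nested pair, every setting of $B$ in $[x,y]$ other than $x_B$ differs from $x_B$ in its distance to $x^\circ_B$. So no other setting in $[x,y]$ is tied with $x_B$.

A block $B$ is *settled for $(x,y)$* if $x_B$ is a best setting of $B$ in $[x,y]$. It is then the unique best one. A call $\mathtt{sift}(x,y,d)$ with result $x'$ *settles* $B$ if $B$ is settled for $(x',y)$.

**Lemma 2.** *Let $x'$ be the result of $\mathtt{sift}(x,y,d)$, and let $B$ be a block.*

1. *If the call is exhaustive, it settles $B$.*
2. *Either $x'_B=x_B$, or $x'_B$ is strictly better than $x_B$.*
3. *If $B$ is settled for $(x,y)$, then no call $\mathtt{sift}(x,v,\cdot)$ with $v\in[x,y]$ changes $x_B$.*
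4. *Let $u\in[x,z]$. If $B$ is settled both for $(z,x)$ and for $(u,z)$, then $u_B=z_B$.*

*Proof.* A best point of a cube has a best setting in each block, since otherwise changing that block would give a better point. This shows (1), and it shows (2) for exhaustive calls. The general case of (2) follows because $x'$ arises from $x$ by exhaustive calls. Part (3) follows from (2). In (4), if $u_B\ne z_B$, then each of the two settings would be strictly better than the other. ∎

By (2), a gain in one block is never accepted together with a loss in another. By (3), a settled block stays settled, so repetitions amplify success probabilities.

**Lemma 3.** *Suppose that for every $u\in[x,y]$ the call $\mathtt{sift}(u,y,d)$ settles $B$ with probability at least $s$. Then for every $j\ge0$ and $u\in[x,y]$, the call $\mathtt{sift}(u,y,d+j)$ fails to settle $B$ with probability at most $(1-s)^{a^j}$.*

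*Proof.* We use induction on $j$. The case $j=0$ is the assumption. For $j\ge1$, the call is exhaustive or makes $a$ repetitions of depth $d+j-1$. Each repetition starts in $[x,y]$ and uses fresh random bits. By Lemma 2(3), the call fails only if all of them fail. ∎

Let $h_B(x,y)=|D(x,y)\cap B|$. We measure the size of a pair by its *weight*
$$w(x,y)=\sum_{B:\ h_B(x,y)>0}p^{-h_B(x,y)},$$
and we write $w_B(x,y)$ for this sum without the block $B$. These quantities are symmetric, and they do not increase when the cube shrinks.

The following lemma is the core of the analysis. A crossover preserves a wanted change of $k$ bits with probability at least $p^k$. It also multiplies the expected weight of the blocks with more than $\sigma k$ differing bits by at most $\theta^{\sigma k}$. The smaller blocks can be removed altogether, by induction on $k$. So the many attempts that are needed are paid for by the smaller size of each attempt.

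Let $L=a\log_2(2n)$ and $C_0=(2/p)^\gamma q^{-2}$. For real $k>0$ define
$$A(k)=1\quad\text{if }k<1,\qquad A(k)=L\,C_0^{\,k}\,A(\sigma k)\quad\text{if }k\ge1.$$

**Lemma 4.** *Let $k>0$ and $W\ge1$. If $h_B(x,y)\le k$, $w(x,y)\le W$, and $a^d\ge A(k)W^\gamma$, then $\mathtt{sift}(x,y,d)$ settles $B$ with probability at least $1/2$.*

*Proof.* For $k<1$ we have $h_B(x,y)=0$, so $B$ is settled. Let $k\ge1$, and assume the lemma for $\sigma k$.

Apply Lemma 3 with the least $j$ such that $a^j\ge\log_2(2n)$, for which $a^j\le L$. A union bound over the at most $n$ blocks gives the following statement.

> **(P)** If $W'\ge1$, $w(u,v)\le W'$, and $a^{d}\ge L\,A(\sigma k)\,(W')^{\gamma}$, then with probability at least $1/2$ the call $\mathtt{sift}(u,v,d)$ settles all blocks $B'$ with $h_{B'}(u,v)\le\sigma k$.

Let
$$R=\theta^{-\sigma^2k},\qquad E=L\,A(\sigma k)\,(2/p)^{\gamma k}q^{-k},$$
and note that $R^\gamma=q^{-k}$. We prove the following claim by induction on $i\ge0$.

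> **Claim.** If $h_B(x,y)\le k$, $w_B(x,y)\le R^i$, and $a^d\ge ER^{\gamma i}$, then $\mathtt{sift}(x,y,d)$ settles $B$ with probability at least $1/2$.

Let $i=0$. Every summand of $w_B$ is at least $2$, so $x$ and $y$ differ only in $B$. As $E\ge q^{-k}\ge a^k$, we have $H(x,y)\le k\le d$. The call is exhaustive and settles $B$.

Let $i\ge1$. Let $j$ be least with $a^j\ge8/(\kappa p^k)$, and set $d'=d-j-2$. Then $a^{j+2}\le8a^3/(\kappa p^k)\le q^{-k}=R^\gamma$, and therefore
$$a^{d'}\ \ge\ ER^{\gamma(i-1)}\ =\ L\,A(\sigma k)\,\big((2/p)^kR^i\big)^\gamma.\tag{4}$$
In particular, $d'\ge0$. Every pair inside $[x,y]$ has weight at most $R^i+p^{-k}\le(2/p)^kR^i$. By (4), statement (P) applies to all such pairs at all depths of at least $d'$.

We show that $\mathtt{sift}(x,y,d'+2)$ settles $B$ with probability at least $\kappa p^k/8$. The assumptions on the pair persist when $x$ is replaced by any point of $[x,y]$. Lemma 3 then bounds the failure probability at depth $d$ by $e^{-1}<1/2$, which proves the claim.

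We may assume that the call of depth $d'+2$ is not exhaustive. Let $b$ be a best setting of $B$ in $[x,y]$. Call a block $B'\ne B$ *small* if $h_{B'}(x,y)\le\sigma k$, and *large* otherwise. Throughout, $x$ denotes the first argument at the start of the call.

*Line 3.* Since $p\le1-p$, we have $z_B=b$ with probability at least $p^k$. Independently of $z_B$, consider
$$Z=\sum_{B'\text{ large}}p^{-h_{B'}(x,z)}.$$
A block with $h$ differing bits contributes $(1-p+p\cdot p^{-1})^h=\theta^hp^{-h}$ to $\mathbb E[Z]$. Hence $\mathbb E[Z]\le\theta^{\sigma k}R^i$, and Markov's inequality gives
$$\Pr[Z>R^{i-1}]\le\theta^{\sigma k}R=\theta^{\sigma(1-\sigma)k}\le1-\kappa.$$
So with probability at least $\kappa p^k$, both $z_B=b$ and $Z\le R^{i-1}$. We condition on such an outcome.

*Line 4.* The block $B$ is settled for $(z,x)$, so $z_B$ remains $b$. By (P), with probability at least $1/2$ this call settles all small blocks. We condition on this as well, and from now on $z$ denotes the result of line 4.

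*Line 5.* The call $\mathtt{sift}(x,z,d'+1)$ settles $B$ if it is exhaustive. Otherwise it makes at least two repetitions of depth $d'$ with second argument $z$.

By (P), the first repetition settles all small blocks with probability at least $1/2$. Let $u$ be its result in this case. Each small block is now settled both for $(z,x)$ and for $(u,z)$. By Lemma 2(4), $u$ and $z$ agree on all small blocks. The cube has only shrunk since line 3, so $w_B(u,z)\le Z\le R^{i-1}$ and $h_B(u,z)\le k$. By (4) and the claim for $i-1$, the second repetition settles $B$ with probability at least $1/2$.

Altogether, with probability at least $\kappa p^k/8$, we have $z_B=b$ and line 5 settles $B$. By Lemma 2(4), the result of line 5 then has the setting $b$ on $B$. As $b$ is best in $[x,y]$, line 6 does not change it, and the whole call settles $B$. This proves the claim.

Finally, let $i\ge0$ be least with $R^i\ge W$. Then $ER^{\gamma i}\le Eq^{-k}W^\gamma=A(k)W^\gamma$, so the claim implies the lemma. ∎

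We now take the random depth into account. By (3), we can fix $\eta>0$ such that
$$c':=\beta-1+\tau(\gamma+\eta)<c.$$

**Corollary 5.** *Let $m\ge1$, $h_B(x^\circ,y^\circ)\le m$, and $w(x^\circ,y^\circ)\le3np^{-m}$. With $d$ chosen as in Algorithm 2, the call $\mathtt{sift}(x^\circ,y^\circ,d)$ settles $B$ with probability at least $C^{-m}n^{-\tau(\gamma+\eta)}$.*

*Proof.* Unfolding the definition gives $A(m)\le L^{J}C_0^{m/(1-\sigma)}$ with $J=1+\log_{1/\sigma}m$. Moreover,
$$J\ln L\le\tfrac12J^2+\tfrac12(\ln L)^2\le O(m)+\eta\ln n.$$
Hence $A(m)(3np^{-m})^\gamma\le C^mn^{\gamma+\eta}$. Now apply (2) and Lemma 4. ∎

### 5.3 Runtime Analysis for Bounded-Degree Landscapes

A mutation rate of order $1/\Delta$ splits the flipped bits into components that are mostly small. The heavy tail of $\mathtt{fmut}_\beta$ supplies such rates often enough. This gives our main result.

**Theorem 6.** *Let $\Delta,m\ge1$, and let $f$ have an interaction graph $G$ of maximum degree at most $\Delta$. Set $\nu=(C\Delta)^{-m}n^{-c}$. Let $x$ be the current point of the sifting GA, and let $x'$ be the point after one iteration.*

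1. *If $x$ is not an $m$-local optimum, then $\Pr[f(x')>f(x)]\ge\nu$. Consequently, if $f$ takes at most $F$ values that are at least $f(x)$, an $m$-local optimum is reached after an expected number of $O(F(C\Delta)^mn^c)$ evaluations.*
2. *If $f$ is additive with graph $G$, then*
$$\mathbb E[f(x')-f(x)]\ \ge\ \nu\sum_{S\text{ connected},\ |S|\le m}\max\{0,\,f(x\oplus S)-f(x)\}.$$

*Proof.* Let $y$ be the mutation offspring, and take the components of $G[D(x,y)]$ as blocks. For a nonempty connected set $S$ with $|S|\le m$, let $\mathcal E_S$ be the event that $S$ is one of these components and is settled by $\mathtt{sift}(x,y,d)$. We first show that $\Pr[\mathcal E_S]\ge\nu$. Let $\rho=p/(2e\Delta)$.

Suppose that $\rho<1/n$. With probability at least $(e\zeta(\beta))^{-1}n^{-m}(a+3)^{-m}$, we have $\alpha=1$, $D(x,y)=S$, and $d\ge m$. Then $\mathcal E_S$ holds. Since $n<2e\Delta/p$, this probability is at least $\nu$.

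Suppose now that $\rho\ge1/n$, and condition on a mutation rate in $[\rho/2,\rho]$. The set $S$ is a component exactly if all its bits flip and no bit of $N(S)$ flips. This has probability at least
$$(\rho/2)^m(1-\rho)^{\Delta m}\ge(\rho/4)^m.$$
Given this event, the remaining bits still flip independently.

A connected set of $h$ vertices containing a given root is determined by a breadth-first spanning tree. Such a tree is specified by choosing $h-1$ out of $\Delta h$ edge slots. So $G$ has at most $n\binom{\Delta h}{h-1}\le n(e\Delta)^h$ connected sets of size $h$. The conditional expectation of $w_S(x,y)$ is thus at most
$$\sum_{h\ge1}n(e\Delta)^h\rho^hp^{-h}=\sum_{h\ge1}n2^{-h}=n.$$
With conditional probability at least $1/2$, we therefore have $w(x,y)\le2n+p^{-m}\le3np^{-m}$. By (1) and Corollary 5,
$$\Pr[\mathcal E_S]\ \ge\ \frac{n^{1-\beta}}{4\zeta(\beta)}\cdot\Big(\frac\rho4\Big)^m\cdot\frac12\cdot C^{-m}n^{-\tau(\gamma+\eta)}.$$
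After enlarging $C$, this is at least $\nu$.

On $\mathcal E_S$, the setting $x'_S$ is at least as good as $y_S=(x\oplus S)_S$. By Lemma 2(2), no block of $x'$ is ever worse than the same block of $x$.

For (1), let $f(x\oplus T)>f(x)$ with $|T|\le m$. Flip the components of $G[T]$ one after another. One of these steps, say the one flipping $S$, increases the fitness. The other components avoid $S\cup N(S)$, so $f(x\oplus S)>f(x)$. On $\mathcal E_S$, changing $x$ into $x'$ block by block never lowers the fitness and raises it at $S$. Hence $f(x')>f(x)$. The runtime bound follows since fewer than $F$ improvements are possible.

For (2), note that no term of $f$ meets two components of $G[D(x,y)]$. So $f(x')-f(x)$ is the sum of the gains made on the single components. All these gains are nonnegative. On $\mathcal E_S$, the gain on $S$ is at least $f(x\oplus S)-f(x)$. Linearity of expectation gives the claim. ∎

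For separable functions, the bound depends neither on a degree nor on the number of fitness values.

**Theorem 7.** *If $f$ is separable with blocks of size at most $m$, then the expected optimization time of the sifting GA is at most $C^mn^c$.*

*Proof.* Call a setting of a block *optimal* if no other setting gives higher fitness. A point with optimal settings in all blocks is a global optimum, as one sees by changing any other point into it block by block. By Lemma 2(2), optimal blocks stay optimal.

Fix a block $B$ that is not optimal. By (1), the mutation rate lies in $[1/4,1/2]$ with probability $\Omega(n^{1-\beta})$. In that case $y_B$ is optimal with probability at least $4^{-m}$. We always have $w(x,y)\le np^{-m}$, so Corollary 5 applies. If $y_B$ is optimal and $B$ gets settled, then $B$ becomes optimal.

Thus each such block becomes optimal with probability at least $C^{-m}n^{-c'}$ per iteration. Multiplicative drift on the number of these blocks gives at most $C^mn^{c'}(1+\ln n)$ expected iterations. Since $c'<c$, the claim follows. ∎

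### 5.4 Runtime Analysis for Jump Functions

Jump functions have no sparse interaction graph, so they need their own argument. Here line 4 undoes superfluous flips until the mutant is close enough to its parent for an exhaustive call.

**Theorem 8.** *For all $m\in[2..n/2]$, the expected optimization time of the sifting GA on $\mathrm{Jump}_{m,n}$ is at most $C^mn^c$.*

*Proof.* A point with $i>m$ zeros has $i$ fitter neighbors, and a point with between $1$ and $m-1$ zeros has at least $n/2$. Summing the waiting times for one-bit steps, the algorithm reaches the optimum or a point with exactly $m$ zeros in $O(n\log n)$ expected iterations. From then on, every non-optimal parent $x^\circ$ has exactly $m$ zeros. Let $M$ be their positions. We bound from below the probability that one iteration evaluates the optimum.

*Step 1: gaining a single one.* Let $\lambda=\theta^{\sigma^2}$, so that $p<\lambda<1$, and let $\ell=\lceil\log_{1/\lambda}n\rceil$. By the law of large numbers, there is a constant integer $g_0\ge1$ such that $\Pr[1\le\mathrm{Bin}(g,p)\le\lambda g]\ge1/2$ for all $g\ge g_0$.

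Call $(u,v)$ *ascending* if $u$ has more than $m$ zeros, $v\ne u$, and $v\ge u$ in every bit. Then every subcube of $[u,v]$ containing $u$ and a second point contains a neighbor of $u$ that is fitter than $u$. Consequently, an exhaustive call $\mathtt{sift}(u,v,\cdot)$ increases the fitness, and no call $\mathtt{sift}(v,u,\cdot)$ returns $u$.

Consider a non-exhaustive call of depth at least $g_0$ on an ascending pair $(u,v)$. With probability at least $1/2$, line 3 gives $1\le H(u,z)\le\lambda H(u,v)$. Line 4 does not return $u$, so line 5 is again a call on an ascending pair, at distance at most $\lambda H(u,v)$. After at most $\ell$ such steps, the call is exhaustive. Hence a call of depth at least $\ell+g_0$ on an ascending pair increases the fitness with probability at least $2^{-\ell}$.

*Step 2: repairing a mutant.* Call $z$ *good* if it has ones on all of $M$. Then $[z,x^\circ]$ contains the optimum. Let $d_1=\ell+g_0+2m+1$. If a good $z$ has at most $m$ zeros, then $H(z,x^\circ)\le2m$, and every call on $(z,x^\circ)$ of depth at least $d_1$ evaluates the optimum.

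Let $z$ be good with at least $m$ zeros. We claim that during a call $\mathtt{sift}(z,x^\circ,\cdot)$, the first argument keeps both properties until the optimum is evaluated. Consider an exhaustive call on $(z,v)$ with $v\in[z,x^\circ]$ whose cube does not contain the optimum. If $D(z,v)$ contains $g$ zeros of $z$, the fittest points of the cube have $\min\{|z|+g,n-m\}$ ones. Every flip in this cube moves toward $x^\circ$. The tie-breaking rule therefore selects a fittest point with the fewest flips, and such a point flips only zeros of $z$. This proves the claim.

Now let $z$ be good with more than $m$ zeros, and consider $\mathtt{sift}(z,x^\circ,d_1)$. If this call is exhaustive, it evaluates the optimum. Otherwise, with probability at least $p(1-p)^m$, line 3 takes from $x^\circ$ no bit of $M$ and at least one other differing bit. Line 5 is then a call on an ascending pair. By Step 1, the call evaluates the optimum or increases the fitness of $z$ with probability at least $s=p2^{-m-\ell}$.

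Let $j$ be least with $a^j\ge2n/s$, and follow the repetitions of $\mathtt{sift}(z,x^\circ,d_1+j)$ for $j$ levels. Either we meet an exhaustive call, which evaluates the optimum, or we obtain $a^j$ successive calls of depth $d_1$ with second argument $x^\circ$. After at most $n$ successful calls, the optimum has been evaluated. By Markov's inequality, this happens with probability at least $1/2$.

*Step 3: one iteration.* By (1), the mutation offspring $y$ is good with probability $\Omega(n^{1-\beta}4^{-m})$. Suppose also that $d\ge d_1+j+1$. If $\mathtt{sift}(x^\circ,y,d)$ is exhaustive, it evaluates the optimum. Otherwise line 3 creates a good $z$ with probability $p^m$, and Step 2 applies to line 4, where a larger depth only gives more repetitions.

Since $1/q\ge2a/\lambda$, we have $\gamma\ge1+\ln(2a)/\ln(1/\lambda)$. Hence
$$a^{d_1+j+1}=O\big((2a^2)^m(2a)^\ell n\big)=O\big((2a^2)^mn^\gamma\big).$$
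By (2), each iteration evaluates the optimum with probability at least $C^{-m}n^{1-\beta-\gamma\tau}\ge C^{-m}n^{-c}$. ∎

### 5.5 Combinatorial Optimization Problems

By Theorem 6(2), the sifting GA works on all small improvements at the same time. This lets us avoid paying a factor for the number of improvements. We write $\mathrm{OPT}$ for the maximum of $f$.

**Lemma 9.** *Let $f$ be additive with a graph $G$ of maximum degree at most $\Delta$, where $\Delta\ge1$. Let $x_0$ be the current point and $t>0$. Suppose that for every $x$ with $f(x)\ge f(x_0)$ there is an $\tilde x$ with $f(\tilde x)\ge\mathrm{OPT}-t$ such that all components of $G[D(x,\tilde x)]$ have size at most $m$. Then fitness at least $\mathrm{OPT}-2t$ is reached after an expected number of*
$$O\Big((C\Delta)^mn^c\log\big(2+\tfrac{\mathrm{OPT}-f(x_0)}{t}\big)\Big)$$
*evaluations.*

*Proof.* Let $Y=\mathrm{OPT}-f(x)$ if this exceeds $2t$, and $Y=0$ otherwise. If $Y>0$, the gains of the components of $G[D(x,\tilde x)]$ sum to $f(\tilde x)-f(x)\ge Y-t\ge Y/2$. By Theorem 6(2), $Y$ decreases by at least $\nu Y/2$ in expectation. Now apply the multiplicative drift theorem. ∎

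We use the usual penalty functions, with one bit per edge, set, or vertex.

- For *matching*, $f(x)=|x|-(n+1)\pi(x)$. Here $\pi(x)=\sum_v\max\{0,\deg_x(v)-1\}$, and $\deg_x(v)$ counts the chosen edges at $v$. This orders the search points as in [GW03, DLMN17].
- For *set packing*, $f$ has the same form, and $\pi(x)$ counts the intersecting pairs of chosen sets.
- For *vertex cover*, $f(x)=-|x|-(n+1)\pi(x)$, where $\pi(x)$ counts the uncovered edges.

We need two published results.

**(S)** [LT80] For every $m\ge1$, every planar graph on $n$ vertices has a set of $O(n/\sqrt m)$ vertices whose removal leaves only components of size at most $m$.

**(K)** [CGM13, Cyg13] For every $k\ge3$ and $\delta>0$ there is a constant $K$ with the following property. Let $P$ be a packing in a family of $n$ sets of size at most $k$. If a maximum packing has more than $(\frac{k+1}3+\delta)|P|$ sets, then $P$ can be enlarged by adding at most $K\log n$ sets and removing fewer sets than were added.

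**Corollary 10.** *Let $\delta\in(0,1)$ and $\Delta\ge2$. The sifting GA has the following expected runtimes.*

1. *In a graph with $n$ edges and maximum degree at most $\Delta$, it finds a matching of size at least $(1-\delta)\mathrm{OPT}$ in $\Delta^{O(1/\delta)}n^c$ evaluations.*
2. *For constant $\Delta$, in a planar graph with $n$ vertices, no isolated vertices, and maximum degree at most $\Delta$, it finds a $(1+\delta)$-approximate vertex cover in $2^{O(1/\delta^2)}n^c$ evaluations.*
3. *For constant $\Delta$, let $f$ be additive with a planar graph of maximum degree at most $\Delta$. Suppose that all terms take values in $[0,1]$ and that each variable occurs in at most $\Delta$ terms. Then it reaches fitness at least $\mathrm{OPT}-\delta n$ in $2^{O(1/\delta^2)}n^c$ evaluations.*
4. *For constant $k\ge3$, $\delta$, and $\Delta$, consider $n$ sets of size at most $k$ such that each element lies in at most $\Delta$ of them. Then it finds a $(\frac{k+1}3+\delta)$-approximate maximum packing in polynomially many evaluations.*

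*Proof.* In (1), (2), and (4), the penalty $\pi$ is at most $n^2$ and never increases. The single-bit flips that reduce it have reductions summing to at least $\pi/2$. By one-bit steps and multiplicative drift, a feasible point is found in $O(n\log n)$ expected iterations. All points of at least this fitness are feasible.

(1) The fitness is additive with the line graph, whose degree is at most $2\Delta$. Let $x$ be a matching, $x^*$ a maximum matching, and $r=\lceil2/\delta\rceil$. Their symmetric difference contains at least $\mathrm{OPT}-|x|$ vertex-disjoint augmenting paths. At most $\mathrm{OPT}/r$ of these contain more than $r$ edges of $x^*$. Let $\tilde x$ arise from $x$ by augmenting along all the others. Lemma 9 applies with $m=2r-1$ and $t=\delta\,\mathrm{OPT}/2$.

(2) Let $x$ be a cover and $x^*$ a minimum cover. Then $|x^*|\ge n/(\Delta+1)$. By (S), for some $m=O(1/\delta^2)$ there is a set $U$ with $(\Delta+1)|U|\le\delta|x^*|/2$ whose removal leaves components of size at most $m$. Let $\tilde x$ agree with $x$ on $U$, contain all of $N(U)$, and agree with $x^*$ elsewhere. Then $\tilde x$ is a cover of size at most $|x^*|+(\Delta+1)|U|$, and $D(x,\tilde x)$ avoids $U$. Lemma 9 applies with $t=\delta|x^*|/2$.

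(3) Use (S) with $|U|\le\delta n/(2\Delta)$ and $m=O(1/\delta^2)$. Let $\tilde x$ agree with $x$ on $U$ and with an optimum elsewhere. At most $\Delta|U|$ terms meet $U$, so $f(\tilde x)\ge\mathrm{OPT}-\delta n/2$. Any two values of $f$ differ by at most $\Delta n$. Lemma 9 applies with $t=\delta n/2$.

(4) The fitness is additive with the intersection graph of the sets, whose degree is at most $k\Delta$. By (K), every feasible $m$-local optimum with $m=\lceil2K\log n\rceil$ has the claimed quality. Feasible points have at most $n+1$ fitness values. By Theorem 6(1), such a point is reached in $O((Ck\Delta)^mn^{c+1})=n^{O(1)}$ expected evaluations. ∎

## 6 Conclusions

Heavy-tailed mutation removes the need to know how many bits must be flipped. We showed that on landscapes of bounded degree, recursive crossover also removes most of the cost of not knowing which bits these are. The factor $\binom nm$ is replaced by $(C\Delta)^mn^{1+\varepsilon}$, using neither numerical fitness values nor a model of the dependencies.

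The main weakness of our analysis lies in its constants. Exponents close to $1$ require a very small crossover bias and give a very large $C$. For uniform crossover and $a=2$, our estimates give an exponent of about $100$. Determining the true exponent in this setting, and testing the operator experimentally, are natural next steps. It would also be interesting to know which landscapes with variables of high degree, besides jump functions, can be sifted efficiently.

## References

[ABD24] D. Antipov, M. Buzdalov, B. Doerr. Lazy parameter tuning and control: choosing all parameters randomly from a power-law distribution. *Algorithmica* 86, 2024.

[ADK22] D. Antipov, B. Doerr, V. Karavaev. A rigorous runtime analysis of the $(1+(\lambda,\lambda))$ GA on jump functions. *Algorithmica* 84, 2022.

[CA+25] V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

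[CCC06] L. Cai, S. M. Chan, S. O. Chan. Random separation: a new method for solving fixed-cardinality optimization problems. IWPEC 2006.

[CGM13] M. Cygan, F. Grandoni, M. Mastrolilli. How to sell hyperedges: the hypermatching assignment problem. SODA 2013.

[CWS14] F. Chicano, D. Whitley, A. M. Sutton. Efficient identification of improving moves in a ball for pseudo-Boolean problems. GECCO 2014.

[Cyg13] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. FOCS 2013.

[DDE15] B. Doerr, C. Doerr, F. Ebel. From black-box complexity to designing new genetic algorithms. *Theoretical Computer Science* 567, 2015.

[DFK+16] D.-C. Dang et al. Escaping local optima with diversity mechanisms and crossover. GECCO 2016.

[DJW02] S. Droste, T. Jansen, I. Wegener. On the analysis of the (1+1) evolutionary algorithm. *Theoretical Computer Science* 276, 2002.

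[DJW12] B. Doerr, D. Johannsen, C. Winzen. Multiplicative drift analysis. *Algorithmica* 64, 2012.

[DLMN17] B. Doerr, H. P. Le, R. Makhmara, T. D. Nguyen. Fast genetic algorithms. GECCO 2017; arXiv:1703.03334.

[DR23] B. Doerr, A. Rajabi. Stagnation detection meets fast mutation. *Theoretical Computer Science* 946, 2023.

[GDKH93] D. E. Goldberg, K. Deb, H. Kargupta, G. Harik. Rapid, accurate optimization of difficult problems using fast messy genetic algorithms. ICGA 1993.

[GLM00] F. Glover, M. Laguna, R. Martí. Fundamentals of scatter search and path relinking. *Control and Cybernetics* 29, 2000.

[GW03] O. Giel, I. Wegener. Evolutionary algorithms and the maximum matching problem. STACS 2003.

[HGAK06] N. Hansen, F. Gemperle, A. Auger, P. Koumoutsakos. When do heavy-tail distributions help? PPSN 2006.

[HW04] R. B. Heckendorn, A. H. Wright. Efficient linkage discovery by limited probing. *Evolutionary Computation* 12, 2004.

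[JW02] T. Jansen, I. Wegener. The analysis of evolutionary algorithms: a proof that crossover really can help. *Algorithmica* 34, 2002.

[KS96] D. R. Karger, C. Stein. A new approach to the minimum cut problem. *Journal of the ACM* 43, 1996.

[Len20] J. Lengler. A general dichotomy of evolutionary algorithms on monotone functions. *IEEE Transactions on Evolutionary Computation* 24, 2020.

[LSZ93] M. Luby, A. Sinclair, D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters* 47, 1993.

[LT80] R. J. Lipton, R. E. Tarjan. Applications of a planar separator theorem. *SIAM Journal on Computing* 9, 1980.

[MG99] M. Munetomo, D. E. Goldberg. Linkage identification by non-monotonicity detection for overlapping functions. *Evolutionary Computation* 7, 1999.

[OA26] A. Opris, D. Antipov. Parent selection mechanisms in elitist crossover-based algorithms. arXiv:2604.04083, 2026.

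[PTFK22] M. W. Przewozniczek, R. Tinós, B. Frej, M. M. Komarnicki. On turning black- into dark gray-optimization with the direct empirical linkage discovery and partition crossover. GECCO 2022.

[QG24] Y. Qiao, M. Gallagher. Analyzing the runtime of the gene-pool optimal mixing evolutionary algorithm (GOMEA) on the concatenated trap function. GECCO Companion 2024; arXiv:2407.08335.

[RW22] A. Rajabi, C. Witt. Self-adjusting evolutionary algorithms for multimodal optimization. *Algorithmica* 84, 2022.

[Str04] M. J. Streeter. Upper bounds on the time and space complexity of optimizing additively separable functions. GECCO 2004.

[Sze11] S. Szeider. The parameterized complexity of $k$-flip local search for SAT and MAX SAT. *Discrete Optimization* 8, 2011.

[TG93] D. Thierens, D. E. Goldberg. Mixing in genetic algorithms. ICGA 1993.

[TWC15] R. Tinós, D. Whitley, F. Chicano. Partition crossover for pseudo-Boolean optimization. FOGA 2015.
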